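\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{{\bf e}}
\renewcommand{\i}{{\bf i}}
\renewcommand{\j}{{\bf j}}
\newcommand{\bt}{{\bf t}}
\newcommand{\V}{{\mathcal V}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title[Stability of the second BLMS algorithm]{Stable inputs for the Second Bicomplex Least Mean Square algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
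We ask for which inputs the second Bicomplex Least Mean Square (BLMS) algorithm of Alpay, Diki and Vajiac is stable, whatever the order in which the inputs arrive. For four or more weights and any connected analytic family of inputs which spans the weight space, we show that the algorithm is stable only if a linear change of the weights turns it into the first BLMS algorithm with a variable step, and we find the exact range of step sizes. With three weights this is false: an elliptic curve gives inputs on which the algorithm converges without a quadratic Lyapunov function. The main tool is a theorem of Blaschke--Kakutani type which needs only a single arc of contractive projections. The criterion extends to every multicomplex conjugation.
\end{abstract}

\maketitle

\section{Introduction}

We study the stability of the bicomplex extensions of the Least Mean Square (LMS) algorithm of Widrow and his collaborators~\cite{WH,WMcB}. In~\cite{ADV}, Alpay, Diki and Vajiac derived two such extensions, one from each of two bicomplex conjugations. In the idempotent basis their first rule is a pair of complex LMS filters, so its stability is classical. In their second rule each filter measures its error with its own input, but moves its weights along the input of the \emph{other} filter. The stability of this crossed rule is not discussed in~\cite{ADV}.

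It is well known that an LMS filter with a modified update direction may diverge. Sethares et al.~\cite{Sethares} used averaging to obtain an excitation condition for a given input sequence, and worst-case inputs are studied by Rupp~\cite{Rupp} and Dallinger~\cite{Dallinger}. In the second BLMS algorithm the update direction is part of the data, so the natural problem is to find the sets of data on which the algorithm is stable. There is one evident way for this to happen: the directions of the two idempotent components may be related by a fixed positive definite matrix. The second rule is then the first one in other coordinates. Is there any other way?

In this paper we answer this question for connected real analytic families of inputs which span the weight space. Examples are the steering vectors of an array, and the contents of a delay line fed with a sum of tones. With four or more weights there is no other way, even for a family as small as a short arc (Theorem~\ref{main}). With three weights there is another way (Theorem~\ref{three}). The obstruction which we find cannot be detected by the eigenvalues of the averaged system (Example~\ref{avg}).

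The closest earlier results belong to the geometry of normed spaces. By the Blaschke--Kakutani theorem, a normed space of dimension at least three in which every hyperplane is the range of a contractive projection is an inner product space; see~\cite{Kakutani,James}, the complex version in~\cite{Bohnenblust}, and the survey~\cite{Rand}. The strongest local version known to us is that of Ivanov, Mamaev and Nordskova~\cite{IMN} (see also~\cite{Calvert}). It concerns real spaces and assumes an open set of subspaces, which for hyperplanes in $\R^n$ means $n-1$ parameters. Theorem~\ref{rigid} below obtains an inner product from \emph{one} parameter, over $\R$ or $\C$. Unlike~\cite{IMN}, it requires the projections to depend analytically on the parameter, but the norm is arbitrary. The critical dimension turns out to be four instead of three.

All our statements concern the worst ordering of the inputs. They do not exclude convergence for a particular random input, and we do not classify the stable families with three weights.

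Section~\ref{prelim} recalls the two learning rules and states the theorem on arcs of projections. Section~\ref{stab} contains the two stability theorems, with examples, and Section~\ref{multi} treats multicomplex numbers. The longer proofs are collected at the end: Appendix~\ref{appA} has two lemmas on contractive projections, Appendix~\ref{appB} proves the theorem on arcs, and Appendix~\ref{appC} proves the two stability theorems.

\section{Bicomplex learning rules and contractive projections}
\label{prelim}

We use the notation of~\cite{ADV}, and refer to~\cite{bcbook,Price} for bicomplex and multicomplex algebra. The Euclidean norm is written $|\cdot|$ and the conjugate transpose of a complex matrix $A$ is written $A^H$. For complex vectors, $x\parallel y$ means that $x$ and $y$ are linearly dependent over $\C$. Analytic always means real analytic.

\subsection{The two learning rules}

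The algebra $\BC$ has commuting imaginary units $\i,\j$ and idempotents $\e_1=(1+\i\j)/2$, $\e_2=(1-\i\j)/2$. With $\C=\C(\i)$, a vector of $\BC^n$ and its two relevant conjugates are
\[
\mathsf X=x_1\e_1+x_2\e_2,\qquad
\mathsf X^*=\overline{x_1}\e_1+\overline{x_2}\e_2,\qquad
\overline{\mathsf X}=\overline{x_2}\e_1+\overline{x_1}\e_2,
\]
where $x_1,x_2\in\C^n$. Given inputs $\mathsf X_\ell$, desired outputs $\mathsf D_\ell$ and a step size $\mu>0$, put $\mathsf E_\ell=\mathsf D_\ell-\mathsf X_\ell^T\mathsf W_\ell$. The first and second BLMS algorithms are, respectively,
\[
\mathsf W_{\ell+1}=\mathsf W_\ell+2\mu\mathsf E_\ell\mathsf X_\ell^*
\qquad\text{and}\qquad
\mathsf W_{\ell+1}=\mathsf W_\ell+2\mu\mathsf E_\ell\overline{\mathsf X_\ell}.
\]

We consider the most favorable case, in which $\mathsf D_\ell=\mathsf X_\ell^T\mathsf W_o$ for some $\mathsf W_o\in\BC^n$. To an input $\mathsf X$ we attach a row, a column, a number and a matrix:
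\begin{equation}\label{abA}
a=x_1^T,\qquad b=\overline{x_2},\qquad \kappa=ab,\qquad A=I-2\mu\,ba .
\end{equation}
If $\mathsf W_\ell-\mathsf W_o=v_{\ell,1}\e_1+v_{\ell,2}\e_2$, then the second algorithm reads
\begin{equation}\label{err}
v_{\ell+1,1}=A_\ell\,v_{\ell,1},\qquad v_{\ell+1,2}=A_\ell^H\,v_{\ell,2}.
\end{equation}

\begin{definition}[Stability]
An algorithm is stable on a set of inputs if there is a constant $C$ such that $|\mathsf W_\ell-\mathsf W_o|\le C|\mathsf W_0-\mathsf W_o|$ for all $\ell$, all $\mathsf W_0$, and all sequences of inputs taken from the set.
\end{definition}

By~\eqref{err}, the second algorithm is stable exactly when the finite products of the matrices $A$ form a bounded set. For comparison, the first algorithm is stable exactly when $\mu|x_1|^2\le1$ and $\mu|x_2|^2\le 1$ for every input, because its matrices are Hermitian.

\begin{definition}[Full analytic family]
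A full analytic family is an analytic map $\mathsf X=x_1\e_1+x_2\e_2$ from a connected analytic manifold $M$ to $\BC^n$, such that the values of $x_1$ span $\C^n$ and the values of $x_2$ span $\C^n$.
\end{definition}

By the identity theorem, both spanning conditions then hold on every nonempty open subset of $M$.

\subsection{Arcs of contractive projections}

If a row $a$ and a column $b$ satisfy $ab=1$, then $I-ba$ is the projection onto $\ker a$ along $b$. The following result is proved in Appendix~\ref{appB}.

\begin{theorem}[Rigidity along an arc]\label{rigid}
Let $n\ge4$ and let $\|\cdot\|$ be any norm on the complex vector space $\C^n$. Let the row $a(t)$ and the column $b(t)$ be analytic on an open interval $J$, and let the values of each span an $n$-dimensional space. Suppose that
\[
a(t)b(t)=1\quad\text{and}\quad\|I-b(t)a(t)\|\le1,\qquad t\in J.
\]
Then there is a positive definite Hermitian matrix $G$ with $a(t)^H\parallel Gb(t)$ for all $t\in J$. Equivalently, all the projections $I-b(t)a(t)$ are orthogonal for one inner product.
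\end{theorem}

The real case follows. One extends a norm from $\R^n$ to $\C^n$ by $\sup_\theta\|\Re(e^{\i\theta}w)\|$, and takes real parts in the identity $Gba=(ba)^TG$.

\section{Stability of the second bicomplex LMS algorithm}
\label{stab}

\subsection{Four or more weights}

Our main result gives a necessary and sufficient condition for stability. Its proof is in Appendix~\ref{appC}.

\begin{theorem}[Stability criterion]\label{main}
Let $n\ge4$, let $\mathsf X:M\to\BC^n$ be a full analytic family, and let $\mu>0$. The second BLMS algorithm is stable on $\mathsf X(M)$ if and only if both of the following hold:
\begin{itemize}
\item[i)] there is a constant positive definite Hermitian matrix $G$ such that $\overline{x_1}\parallel G\,\overline{x_2}$ on $M$;
\item[ii)] $|1-2\mu\,x_1^T\overline{x_2}|\le1$ on $M$.
\end{itemize}
If either condition fails, there is a periodic sequence of inputs from $\mathsf X(M)$ for which $|\mathsf W_\ell|$ grows exponentially, for almost every $\mathsf W_0$.
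\end{theorem}

Condition i) does not involve $\mu$. When it fails, no step size is small enough.

\begin{remark}
Assume i), and put
\[
\mathsf T=G^{-1/2}\e_1+G^{1/2}\e_2,\qquad
\widetilde{\mathsf W}=\mathsf T^{-1}\mathsf W,\qquad
\widetilde{\mathsf X}=\mathsf T^T\mathsf X .
\]
This does not change the outputs. An input with $x_1=0$ or $x_2=0$ has $A=I$. For any other input $G\overline{x_2}=\nu\,\overline{x_1}$ with $\nu\ne0$, and the second rule becomes
\[
\widetilde{\mathsf W}_{\ell+1}=\widetilde{\mathsf W}_\ell+2\mu\,(\nu_\ell\e_1+\nu_\ell^{-1}\e_2)\,\mathsf E_\ell\widetilde{\mathsf X}_\ell^{\,*}.
\]
This is the first rule, with a bicomplex step size which depends on the input.
\end{remark}

\begin{example}[Averaging does not detect the instability]\label{avg}
For $1<t<2$ let
\[
\mathsf X(t)=(1,t,t^2,t^3)^T\e_1+(1,t,t^2,t^4)^T\e_2 .
\]
Take any periodic sequence $t_\ell$ with at least four distinct values, and let $R=\sum b(t_\ell)a(t_\ell)$, summed over a period. Every minor of $R$ is positive, by the Cauchy--Binet formula and the positivity of generalized Vandermonde determinants. Such a matrix has positive eigenvalues~\cite{GK}. The product of the $A_\ell$ over a period, in either order, is $I-2\mu R+O(\mu^2)$. So for \emph{every} such sequence the algorithm converges once $\mu$ is small enough.

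However, i) fails, since $t^4$ is not a quotient of two polynomials of degree at most three. So for \emph{every} $\mu>0$ some periodic sequence makes the algorithm diverge.
\end{example}

\begin{example}[A delay line fed with tones]
Let $n\geq 4$ and $\mathsf u(t)=\sum_{k=1}^n\mathsf C_ke^{\i\omega_kt}$, where the amplitudes $\mathsf C_k\in\BC$ are invertible and $n(\omega_k-\omega_l)\notin2\pi\mathbb Z$ for $k\ne l$. Let $\mathsf X(t)=(\mathsf u(t),\dots,\mathsf u(t-n+1))^T$ be sampled at arbitrary real times. Then $x_j(t)=VC_jz(t)$, where $V$ is an invertible Vandermonde matrix, $C_j$ is diagonal and $z(t)=(e^{\i\omega_kt})_k$.

Condition i) says that $\overline Gx_2(t)=\theta(t)x_1(t)$. Here $\theta$ is continuous and its values are eigenvalues of a fixed matrix, so it is constant. Hence $V^H\overline GV=V^HV\cdot\theta C_1C_2^{-1}$. This matrix is Hermitian and $V^HV$ has no zero entry, so $C_1C_2^{-1}$ is scalar. Stability therefore forces $\mathsf u$ to be a bicomplex constant times a $\C$-valued signal.
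\end{example}

\begin{remark}
Analytic cannot be replaced by $C^\infty$. In $\C^2$ take $x_2=(c,s)^T$ and $x_1=(c^3,s^3)^T$, where $c=\cos t$, $s=\sin t$ and $0\le t\le\pi/2$. Then
\[
I-ba/\kappa=(-s^3,c^3)^T(-s,c)/(c^4+s^4)
\]
has norm one on $\ell^{4/3}$, by H\"older's inequality. Place a copy of this arc in the plane of the coordinates $k,k+1$ of $\C^n$, for each $k<n$. The copies form a spanning path, which has a $C^\infty$ parametrization. For $\mu\le1/2$ all its matrices $A$ are contractions of $\ell^{4/3}$. Yet i) fails, since $z\mapsto z^3$ is not a M\"obius map.
\end{remark}

\subsection{Three weights}

The arc in the last remark also shows that Theorem~\ref{main} fails for two weights. This is to be expected, because every line in a normed space is the range of a contractive projection. In view of the Blaschke--Kakutani theorem one might expect three weights to suffice. The next result, also proved in Appendix~\ref{appC}, shows that they do not.

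As usual, a sequence of inputs is called persistently exciting if there are $N$ and $\sigma>0$ such that $\sum_{\ell=p}^{p+N-1}|x_{\ell,j}^Tw|^2\ge\sigma|w|^2$ for all $p$, all $w\in\C^n$ and $j=1,2$.

\begin{theorem}[An elliptic family of stable inputs]\label{three}
Let $\rho(t)=\sqrt{1+3t^2+t^4}$ and
\[
\mathsf X(t)=\begin{pmatrix}1\\ t\\ 1+t^2-\rho(t)\end{pmatrix}\e_1
+\begin{pmatrix}1+t^2\\ t\rho(t)\\ -t^2\end{pmatrix}\e_2,\qquad |t|<\varepsilon .
\]
For sufficiently small $\varepsilon>0$ this is a full analytic family with the following properties.
\begin{itemize}
\item[i)] For $0<\mu\le1/4$ the second BLMS algorithm is stable on it, and $\mathsf W_\ell\to\mathsf W_o$ exponentially along every persistently exciting sequence.
\item[ii)] No invertible matrix $G$ satisfies $\overline{x_1}\parallel G\overline{x_2}$ for all $t$. For no $\mu>0$ are the matrices $A(t)$ all contractions for one inner product.
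\end{itemize}
Thus the bound $n\ge4$ is sharp in both Theorem~\ref{rigid} and Theorem~\ref{main}.
\end{theorem}

\begin{remark}
The example comes from the classical geometry of plane cubics~\cite[Chapter 3]{Dolgachev}. The derivative of a ternary cubic form $F$ in a direction $b$ splits into two linear factors exactly when $b$ lies on the Hessian curve of $F$, and these factors describe the Cayleyan curve. We put one idempotent component of the input on each of the two curves. The cubic $F$ then takes over part of the role of the usual quadratic Lyapunov function.
\end{remark}

\section{Multicomplex LMS algorithms}
\label{multi}

Let $\BC_d$ be the algebra generated by commuting imaginary units $\i_1,\dots,\i_d$. It is a sum of $2^{d-1}$ copies of $\C=\C(\i_1)$, with idempotents $\e_k$. The multicomplex algorithm in~\cite{ADV} uses the conjugation which fixes every $\e_k$. More generally, let $\chi$ be the automorphism which changes the signs of any chosen set of the units, and consider the rule
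\begin{equation}\label{mlms}
\mathsf W_{\ell+1}=\mathsf W_\ell+2\mu\,\mathsf E_\ell\,\chi(\mathsf X_\ell).
\end{equation}
Write $\mathsf X=\sum x_k\e_k$ and $\chi(\mathsf X)=\sum y_k\e_k$. Since $\chi$ permutes the $\e_k$, each $y_k$ is one of the vectors $x_l$ or $\overline{x_l}$.

\begin{theorem}[Multicomplex stability criterion]
Let $n\ge4$, let $M$ be a connected analytic manifold, and let $\mathsf X:M\to\BC_d^n$ be analytic, with the values of each $x_k$ spanning $\C^n$. The rule~\eqref{mlms} is stable on $\mathsf X(M)$ if and only if there are positive definite Hermitian matrices $G_k$ such that, on $M$ and for every $k$,
\[
\overline{x_k}\parallel G_ky_k\qquad\text{and}\qquad|1-2\mu\,x_k^Ty_k|\le1 .
\]
\end{theorem}

\begin{proof}
At each step the $k$-th component of the weight error is multiplied by $I-2\mu y_kx_k^T$. This is the matrix~\eqref{abA} of the full analytic bicomplex family with components $x_k$ and $\overline{y_k}$. Apply Theorem~\ref{main} for each $k$.
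\end{proof}

It remains open to describe all stable analytic families with three weights. In particular, we do not know whether every exception to the criterion comes from a cubic form.

\appendix

\section{Contractive projections}
\label{appA}

Here $\|\cdot\|$ is an arbitrary norm on $\C^n$, and contractions are taken with respect to it. The first lemma uses Kato's transport along a family of projections~\cite{Kato}.

\begin{lemma}\label{transport}
Let $Q(\bt)$ be an analytic family of contractive projections on a ball in $\R^m$ with center $\bt^0$. There is an analytic family of matrices $T(\bt)$, with ranges in the range of $Q(\bt^0)$, such that
\[
\|T(\bt)w\|=\|Q(\bt)w\|\quad(w\in\C^n),\qquad
T(\bt)=Q(\bt^0)Q(\bt)+O(|\bt-\bt^0|^2).
\]
\end{lemma}

\begin{proof}
For $0\le\tau\le1$ put $q(\tau)=Q(\bt+\tau(\bt^0-\bt))$, and solve $Y'=q'Y$ with $Y(0)=q(0)$. From $q^2=q$ we get $qq'=q'(I-q)$. Hence $Z=(I-q)Y$ satisfies $Z'=-q'Z$ and $Z(0)=0$, so $Z=0$. Thus
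\begin{equation}\label{par}
qY=Y,\qquad qY'=0 .
\end{equation}
For $y=Yw$ this gives $q(\tau)y(\tau+h)=y(\tau)+O(h^2)$, uniformly in $\tau$. So $\|y(\tau)\|\le\|y(\tau+h)\|+O(h^2)$ for $h$ of either sign. Exchanging the two points, we see that $\|y\|$ has derivative zero, and is therefore constant.

Set $T(\bt)=Y(1)$, which is analytic in $\bt$. The first assertion has just been proved. The second follows from~\eqref{par}, since
\[
T(\bt)-q(1)q(0)=\int_0^1\bigl(q(1)-q(\tau)\bigr)Y'(\tau)\,d\tau
\]
and both factors in the integral are $O(|\bt-\bt^0|)$.
\end{proof}

\begin{lemma}\label{inter}
Let $a_1,\dots,a_m$ be independent rows and $b_1,\dots,b_m$ independent columns, with $a_jb_j=1$ and $\|I-b_ja_j\|\le1$. For every $S\subset\{1,\dots,m\}$ the matrix $K_S=(a_ib_j)_{i,j\in S}$ has an inverse $\Gamma^S$, and
\[
Q_S=I-\sum_{i,j\in S}b_i\Gamma^S_{ij}a_j
\]
is a contraction. It is the projection onto $\V_S=\bigcap_{j\in S}\ker a_j$ along the span of the $b_j$, $j\in S$. Moreover, $\Re(\det K_{S\cup\{j\}}/\det K_S)>0$ for $j\notin S$.
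\end{lemma}

\begin{proof}
We use induction, starting from $Q_\emptyset=I$ and $\det K_\emptyset=1$. For $j\notin S$, the row $\hat a=a_jQ_S$ and the column $\hat b=Q_Sb_j$ are nonzero by independence. The matrix
\[
B=Q_S(I-b_ja_j)Q_S=Q_S-\hat b\hat a
\]
is a contraction, and $\delta=\hat a\hat b$ is the Schur complement $\det K_{S\cup\{j\}}/\det K_S$. If $\delta=0$, the powers $B^k=Q_S-k\hat b\hat a$ are unbounded. So $\delta\ne0$, and
\[
B^k=\bigl(Q_S-\hat b\hat a/\delta\bigr)+(1-\delta)^k\,\hat b\hat a/\delta .
\]
It follows that $|1-\delta|\le1$, and hence $\Re\delta>0$. The Ces\`aro means of the $B^k$ converge to $Q_S-\hat b\hat a/\delta$, which is therefore a contraction. This matrix fixes $\V_{S\cup\{j\}}$ pointwise and annihilates $b_i$ for $i\in S\cup\{j\}$, so it is $Q_{S\cup\{j\}}$.
\end{proof}

\section{Proof of the rigidity theorem}
\label{appB}

We now prove Theorem~\ref{rigid}. We intersect $n-1$ of the hyperplanes and use the symmetry of the second derivatives of the norm at their common line. The main difficulty is that the norm need not be differentiable there. The union of all the hyperplanes has measure zero in $\C^n$, so differentiability almost everywhere is of no help.

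\subsection*{Notation}

Put $K(s,t)=a(s)b(t)$ and fix $r\in J$. The relation $a^H\parallel Gb$ is analytic, so we may shrink $J$ around $r$ until $K(r,t)$ and $K(t,r)$ have no zeros. Multiplying $a(t)$ and dividing $b(t)$ by $K(r,t)$, we may assume that
\begin{equation}\label{gauge}
K(t,t)=K(r,t)=1,\qquad K(t,r)\ne0 .
\end{equation}
Define $\Theta(t_1,t_2,t_3)=K(t_1,t_2)K(t_2,t_3)K(t_3,t_1)$.

Let $m=n-1\ge3$. For $\bt\in J^m$ write $a_j=a(t_j)$, $a_j'=a'(t_j)$, and likewise for $b$. Call $\bt$ \emph{generic} if, for each $j$, both $(a_1,\dots,a_m,a_j')$ and $(b_1,\dots,b_m,b_j')$ are bases. Since $a$ spans, $a(t)$ and $a'(t)$ are independent for some $t$, and they can be completed to a basis by values of $a$. The same holds for $b$. So none of the determinants involved vanishes identically, and the generic points form a dense open set.

At a generic point we use the notation of Lemma~\ref{inter}, omitting $S$ when $S=\{1,\dots,m\}$. The projection $Q$ has rank one, so locally $Q=v\phi$, with an analytic column $v$ and an analytic row $\phi$ such that $\phi v=1$. Put
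\[
\alpha_j=a_j'v,\qquad\beta_j=\phi b_j',\qquad u_j=\sum_i b_i\Gamma_{ij}.
\]
Then $\alpha_j\neq 0$, $\beta_j\ne0$ and $a_iu_j=\delta_{ij}$. Also $\Gamma^S_{jj}=\det K_{S\setminus\{j\}}/\det K_S\ne0$. Writing $\partial_l=\partial/\partial t_l$ and using $a_jv=0$, we find
\begin{equation}\label{dQ}
(\partial_lQ_S)\,v=-\alpha_l\sum_{i\in S}b_i\Gamma^S_{il},\qquad l\in S.
\end{equation}

\begin{proposition}\label{sym}
For all $\bt$ in a dense set of generic points there is an invertible diagonal matrix $D$ such that $D\Gamma$ is Hermitian.
\end{proposition}

We prove this separately for real and nonreal kernels $K(s,t)$.

\subsection*{Real kernels}

\begin{proof}[Proof of Proposition~\ref{sym} when $K$ is real valued]
In a basis made of values of $b$, the rows $a(t)$ are real. As they span, the columns $b(t)$ are real too, and we may take $v$ and $\phi$ real.

Apply Lemma~\ref{transport} to $Q$ near a generic point $\bt^0$. It gives $\|v(\bt)\|=|c(\bt)|\,\|v(\bt^0)\|$, where $c$ is analytic and $c(\bt)=\phi(\bt^0)v(\bt)+O(|\bt-\bt^0|^2)$. Since $\bt^0$ is arbitrary, $\log\|v\|$ is analytic and $\partial_j\log\|v\|=\phi\,\partial_jv$. By the equality of mixed derivatives, $(\partial_i\phi)(\partial_jv)$ is symmetric in $i$ and $j$.

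Differentiating $v=Qv$, $\phi b_l=0$ and $\phi v=1$, we obtain
\[
\partial_jv=-\alpha_ju_j+(\phi\,\partial_jv)v,\qquad
(\partial_i\phi)b_l=-\delta_{il}\beta_i,\qquad
(\partial_i\phi)v=-\phi\,\partial_iv .
\]
Hence
\[
(\partial_i\phi)(\partial_jv)=\beta_i\Gamma_{ij}\alpha_j-(\phi\,\partial_iv)(\phi\,\partial_jv),
\]
and so $\beta_i\Gamma_{ij}\alpha_j$ is real and symmetric. Divide by $\alpha_i\alpha_j$ and take $D=\diag(\beta_i/\alpha_i)$.
\end{proof}

\subsection*{Nonreal kernels}

In this case the transport of Lemma~\ref{transport} supplies the missing regularity of the norm.

\begin{lemma}\label{nonreal}
Suppose that $K$ is not real valued. On a dense open set of generic points,
\begin{equation}\label{ratio}
\frac{\Gamma^S_{jl}\,\alpha_l}{\Gamma^S_{jj}\,\alpha_j}\notin\R
\qquad\text{for all $S$ and all distinct $j,l\in S$.}
\end{equation}
\end{lemma}

\begin{proof}
We have $\alpha_l/\alpha_j=\det(a_1,\dots,a_m,a_l')/\det(a_1,\dots,a_m,a_j')$. So each expression in~\eqref{ratio} is a quotient of analytic functions on $J^m$. It is therefore either nonreal on a dense open set, or real at every generic point.

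Suppose that the second alternative holds for one choice of $(S,j,l)$. Permuting the variables, we see that it holds for every choice with the same value of $|S|$. For such $S$, the matrix $(\alpha_j^{-1}\Gamma^S_{jl}\alpha_l)$ is a diagonal matrix times a real matrix. Hence each column of its inverse $(\alpha_j^{-1}K(t_j,t_l)\alpha_l)_{j,l\in S}$ is a complex multiple of a real vector. Each such column has an entry equal to $1$, so it is real.

Every pair of indices lies in some such $S$, so all the numbers $\alpha_j^{-1}K(t_j,t_l)\alpha_l$ are real. Multiplying three of them, we see that $\Theta$ is real on a dense subset of $J^3$, hence everywhere. By~\eqref{gauge}, $K(s,t)=\Theta(r,s,t)/\Theta(r,t,t)$ is then real, a contradiction.
\end{proof}

\begin{lemma}\label{analytic}
Let $\bt^0$ be a generic point satisfying~\eqref{ratio}. For every nonempty $S$, the restriction of the norm to $\V_S(\bt^0)$ is analytic near $v^0=v(\bt^0)$.
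\end{lemma}

\begin{proof}
We use downward induction on $|S|$. For $|S|=m$ the space is $\C v^0$, and the claim is clear. Assume it for some $S$ with $|S|\ge2$, and let $R=S\setminus\{j\}$ with $j\in S$. Let $T_S$ and $T_R$ be given by Lemma~\ref{transport} for the families $Q_S$ and $Q_R$. Define the analytic map
\[
\Psi(\bt,w)=T_R(\bt)Q_S(\bt)w\in\V_R(\bt^0),\qquad w\in\C^n .
\]
Since $Q_RQ_S=Q_S$, we have
\begin{gather*}
\|\Psi(\bt,w)\|=\|Q_S(\bt)w\|=\|T_S(\bt)w\|,\\
\Psi(\bt,w)=Q_R(\bt^0)Q_S(\bt)w+O(|\bt-\bt^0|^2).
\end{gather*}
By the first line and the induction hypothesis, $\|\Psi\|$ is analytic near $(\bt^0,v^0)$. By the second line, $\Psi(\bt^0,v^0)=v^0$. The image of the differential of $\Psi$ at this point contains $\V_S$ and, by~\eqref{dQ}, the vectors
\[
\partial_l\Psi=-\alpha_l\Gamma^S_{jl}\,Q_Rb_j,\qquad l\in S.
\]
By~\eqref{ratio} their real span is $\C\,Q_Rb_j$. Since $\V_R=\V_S\oplus\C\,Q_Rb_j$, the map $\Psi$ is a submersion at $(\bt^0,v^0)$. It has an analytic local right inverse through this point, and composing $\|\Psi\|$ with it proves the claim for $R$.
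\end{proof}

We can now use the Levi form of the norm. The principle that a contractive projection is orthogonal for the Levi form at a smooth point of its range also appears in~\cite{Arhancet}.

\begin{proof}[Proof of Proposition~\ref{sym} when $K$ is not real valued]
Fix a generic point satisfying~\eqref{ratio}. Let $i\ne j$, and let $R$ be the set of the remaining indices. It is nonempty because $n\ge4$. By Lemma~\ref{analytic}, the restriction $f$ of the norm to $\V_R$ is analytic near $v$. Its real Hessian $d^2f_v$ is positive semidefinite. Let $L$ be the Hermitian form on $\V_R$, linear in its first argument, with
\[
\Re L(w,w')=d^2f_v(w,w')+d^2f_v(\i w,\i w').
\]
The vectors $u_i$ and $u_j$ lie in $\V_R$. The number $h_i=L(u_i,u_i)\ge0$ is the Laplacian at $0$ of $\zeta\mapsto\|v+\zeta u_i\|$, so it does not depend on the choice of $j$.

Put $\hat b=Q_Rb_j$. If $w\in\V_{R\cup\{j\}}$, the contraction $Q_{R\cup\{j\}}$ maps the whole line $w+\C\hat b$ to $w$. So $w$ minimizes $f$ on this line, and
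\begin{equation}\label{crit}
df_w(\zeta\hat b)=0\qquad\text{for $\zeta\in\C$ and $w\in\V_{R\cup\{j\}}$ near $v$.}
\end{equation}
Differentiating in the directions $\C u_i\subset\V_{R\cup\{j\}}$ gives $L(\hat b,u_i)=0$.

Next we vary $t_j$ alone. This changes neither $\V_R$ nor $Q_R$, and~\eqref{crit} remains valid with $w=v(\bt)$. Note that $df_v=\|v\|\Re\phi$ on $\V_R$, because $\|w\|\ge\|Qw\|\ge\|v\|\Re(\phi w)$, with equality at $w=v$. Since $\phi Q_R=\phi$, differentiating~\eqref{crit} in $t_j$ yields
\[
d^2f_v(\partial_jv,\zeta\hat b)=-\|v\|\Re(\zeta\beta_j).
\]
This is nonzero for some $\zeta$. As $d^2f_v$ is semidefinite, we conclude that $L(\hat b,\hat b)>0$.

The nonzero vector $y=\Gamma_{ii}u_j-\Gamma_{ij}u_i$ lies in $\V_R$, and it is a combination of the $b_l$ with $l\ne i$. Hence $y=Q_Ry$ is a nonzero multiple of $\hat b$. From $L(y,u_i)=0$ and $L(y,y)>0$ we get
\[
L(u_j,u_i)=\frac{h_i}{\Gamma_{ii}}\,\Gamma_{ij},\qquad
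|\Gamma_{ii}|^2h_j=L(y,y)+|\Gamma_{ij}|^2h_i>0 .
\]
The same relations hold, for the same form $L$, with $i$ and $j$ exchanged. Therefore $D=\diag(h_i/\Gamma_{ii})$ is invertible and $D\Gamma$ is Hermitian.
\end{proof}

\subsection*{Construction of the inner product}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Take $\bt$ and $D=\diag(d_j)$ as in Proposition~\ref{sym}. The inverse of $D\Gamma$ is the Hermitian matrix $(K(t_i,t_j)/d_j)$. Its diagonal shows that the $d_j$ are real. Multiplying its entries around a cycle of length three gives
\[
\Theta(t_1,t_2,t_3)=\overline{\Theta(t_1,t_3,t_2)},
\]
and by continuity this holds on all of $J^3$.

Put $\tilde b(t)=K(t,r)b(t)$. Then $a(s)\tilde b(t)=\Theta(r,s,t)$, so
\begin{equation}\label{herm}
a(s)\tilde b(t)=\overline{a(t)\tilde b(s)} .
\end{equation}
Taking $s=t$ shows that $K(t,r)$ is real. It has no zeros and equals $1$ at $t=r$, so it is positive.

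Choose $s_1,\dots,s_n$ such that the $a(s_i)$ form a basis and the $b(s_i)$ form a basis. Let $\mathcal A$ have rows $a(s_i)$ and let $\mathcal B$ have columns $\tilde b(s_i)$. By~\eqref{herm}, $\mathcal A\mathcal B$ is Hermitian. It is the matrix $(K(s_i,s_j))$ times a positive diagonal matrix. By Lemma~\ref{inter}, the quotients of its successive leading minors have positive real part, so $\mathcal A\mathcal B$ is positive definite. Finally, \eqref{herm} gives $\mathcal A\tilde b(t)=\mathcal B^Ha(t)^H$. Thus $a(t)^H=G\tilde b(t)$ for the positive definite matrix $G=(\mathcal B^{-1})^H(\mathcal A\mathcal B)\mathcal B^{-1}$.
\end{proof}

\section{Proofs of the two stability theorems}
\label{appC}

\subsection*{Proof of Theorem~\ref{main}}

We regard $a,b,\kappa,A$ from~\eqref{abA} as functions on $M$. We must show that the products of the matrices $A$ are bounded if and only if $a^H\parallel Gb$ for some positive definite $G$, and $|1-2\mu\kappa|\le1$.

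\begin{proof}
\emph{Sufficiency.} Assume i) and ii). Where $a=0$ or $b=0$ we have $A=I$. Elsewhere $a$ is a nonzero multiple of $b^HG$. Then $\kappa\ne0$, and $P=ba/\kappa$ is an orthogonal projection for the inner product defined by $G$. So
\begin{equation}\label{split}
A=(I-P)+(1-2\mu\kappa)P
\end{equation}
is a contraction for this inner product.

\emph{Necessity.} Assume stability. Following Rota and Strang~\cite{RS}, put $\|w\|=\sup|Bw|$, where $B$ runs over all finite products of the matrices $A$, including $I$. Every $A$ is a contraction for this norm. Since $1-2\mu\kappa$ is an eigenvalue of $A$, condition ii) holds.

Consider the dense open set on which $a\ne0$ and $b\ne0$. There $\kappa\ne0$, since otherwise the powers $A^k=I-2k\mu\,ba$ are unbounded. So~\eqref{split} holds with the projection $P=ba/\kappa$. The Ces\`aro means of the powers of $A$ converge to $I-P$, which is therefore a contraction.

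Inside this set choose an open set $\Omega$ analytically diffeomorphic to a Euclidean space. Choose $p_1,\dots,p_n\in\Omega$ such that the $a(p_i)$ form a basis, the $b(p_i)$ form a basis, and all $a(p_i)b(p_j)\ne0$. This is possible because each requirement excludes only the zeros of a nonzero analytic function on $\Omega^n$.

Given $p\in\Omega$, Lagrange interpolation provides an analytic curve in $\Omega$ through $p_1,\dots,p_n,p$. Apply Theorem~\ref{rigid} to $a$ and $b/\kappa$ along this curve. We obtain a positive definite $G_p$ with $G_pP=P^HG_p$ at $p_1,\dots,p_n,p$.

For $p,p'\in\Omega$, the matrix $G_p^{-1}G_{p'}$ commutes with every $P(p_i)$. So it has $b(p_i)$ as a right eigenvector and $a(p_i)$ as a left eigenvector, with the same eigenvalue. These $n$ eigenvalues agree, since $a(p_i)b(p_j)\ne0$. Hence all the $G_p$ are proportional to one positive definite matrix $G$. Thus $a^H\parallel Gb$ on $\Omega$, and by analyticity on $M$.

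\emph{Periodic divergence.} The matrices $A$ have no common invariant subspace other than $0$ and $\C^n$. Indeed, if such a subspace contains $w\ne0$, then it contains $b(p)$ for all $p$ in the nonempty open set where $a(p)w\ne0$, and these vectors span $\C^n$.

The rest is a standard argument. By Burnside's theorem, some products $B_1,\dots,B_{n^2}$ of the matrices $A$ form a basis of $\C^{n\times n}$. If every product $B$ had spectral radius at most $1$, then $|\operatorname{tr}(BB_i)|\le n$ for all $i$, and the products would be bounded. So in the unstable case some product has an eigenvalue of modulus greater than $1$. Repeat the corresponding inputs periodically. Then $v_{\ell,1}$ grows exponentially whenever $v_{0,1}$ is outside the kernel of a corresponding left eigenvector.
\end{proof}

\subsection*{Proof of Theorem~\ref{three}}

Here $a$ and $b$ are real:
\[
a=(1,\;t,\;1+t^2-\rho),\qquad b=(1+t^2,\;t\rho,\;-t^2)^T,\qquad\kappa=1+2t^2\rho-t^4 .
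\]
The three entries of $a$ vanish at $t=0$ to orders $0,1,2$, and so do those of $b$. Hence the family is full. We take $\varepsilon$ so small that $1\le\kappa\le2$, and we put $\hat b=b/\kappa$ and $Q=I-\hat ba$.

\begin{proof}[Proof of ii)]
Suppose that $a^T\parallel Gb$ for all $t$. Each $2\times2$ minor expressing this has the form $p_0(t)+p_1(t)\rho(t)$ with polynomials $p_0,p_1$. The polynomial $1+3t^2+t^4$ has simple roots, so $\rho$ is not rational, and $p_0=p_1=0$. The relation therefore persists when $\rho$ is replaced by $-\rho$. At $t=0$ both signs give $b=(1,0,0)^T$, while they give $a=(1,0,0)$ and $a=(1,0,2)$. So $Gb(0)=0$, and $G$ is singular.

If all the $A(t)$ were contractions for the inner product defined by $G$, then so would be the projections $Q(t)$, by taking Ces\`aro means. They would then be orthogonal, which means that $a^T\parallel Gb$.
\end{proof}

\begin{proof}[Proof of i)]
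\emph{Step 1: the cubic.} For $w=(x,y,z)^T\in\R^3$ let
\[
F(w)=z^3+3z(x^2+y^2)+x^3,
\]
and let $c=(1,\,-t,\,1+t^2+\rho)$. Since $\rho^2=(1+t^2)^2+t^2$, we have
\begin{equation}\label{polar}
\begin{split}
\tfrac13\,dF_w(b)&=(1+t^2)(x^2+2xz)+2t\rho\,yz-t^2(x^2+y^2+z^2)\\
&=\bigl(x+(1+t^2)z\bigr)^2-(ty-\rho z)^2=(aw)(cw).
\end{split}
\end{equation}

\emph{Step 2: coordinates on the planes $\ker a(t)$.} Let the $3\times2$ matrix $Y(t)$ solve $Y'=Q'Y$, with $Y(0)\xi=(0,\xi_1,\xi_2)^T$. As in~\eqref{par}, $QY=Y$ and $QY'=0$. So $Y(t)$ is an isomorphism of $\R^2$ onto $\ker a(t)$, and
\[
Y'=-\hat b\,a'Y,\qquad QY''=-Q\hat b'\,a'Y .
\]
By the first equation and~\eqref{polar}, $F(Y(t)\xi)$ does not depend on $t$. It thus equals
\[
f(\xi)=\xi_2^3+3\xi_2\xi_1^2 .
\]
Since $a'(0)=\hat b'(0)^T=(0,1,0)$, the second equation gives $Q(0)Y''(0)\xi=-Y(0)(\xi_1,0)^T$.

Now let $|s|,|t|<\varepsilon$, $h=s-t$ and $|\xi|=1$. Define $\xi^+\in\R^2$ and $\eta\in\R$ by
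\[
Q(s)Y(t)\xi=Y(s)\xi^+,\qquad\eta=a(s)Y(t)\xi .
\]
Expand $Y(t)$ around $s$ to second order, and note that $\eta=(a(s)-a(t))Y(t)\xi$. This gives, with absolute implied constants,
\begin{equation}\label{step}
\xi^+=\xi-\tfrac12h^2(\xi_1,0)^T+O(\varepsilon h^2),\qquad
\eta=h\bigl(\xi_1+O(\varepsilon)\bigr).
\end{equation}
Moreover $Y(t)\xi=Y(s)\xi^++\eta\,\hat b(s)$. Integrating~\eqref{polar} along this segment, and using $c(0)Y(0)\xi=2\xi_2$, we get
\begin{equation}\label{drop}
f(\xi)-f(\xi^+)=\frac3{\kappa(s)}\int_0^\eta\tau\;c(s)\bigl(Y(s)\xi^++\tau\hat b(s)\bigr)\,d\tau
=\eta^2\bigl(3\xi_2+O(\varepsilon)\bigr).
\end{equation}

\emph{Step 3: a Lyapunov function.} Put
\[
g(\xi)=\max\bigl\{|f(\xi)|,\;4|\xi_1|^3\bigr\}.
\]
This function is comparable to $|\xi|^3$, and the first entry attains the maximum exactly when $|\xi_2|\ge|\xi_1|$. We claim that $g(\xi^+)\le g(\xi)-\eta^2$ for $|\xi|=1$, if $\varepsilon$ is small.

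If $|\xi_2^+|\ge|\xi_1^+|$, then $|\xi_2|\ge1/2$ by~\eqref{step}, and both $f(\xi)$ and $f(\xi^+)$ have the sign of $\xi_2$. By~\eqref{drop}, $g(\xi^+)=|f(\xi^+)|\le|f(\xi)|-\eta^2$. Otherwise $|\xi_1|\ge1/2$ and $g(\xi^+)=4|\xi_1^+|^3$. In that case~\eqref{step} gives
\[
4|\xi_1|^3-4|\xi_1^+|^3=6|\xi_1|^3h^2\bigl(1+O(\varepsilon)\bigr)=6|\xi_1|\,\eta^2\bigl(1+O(\varepsilon)\bigr)\ge\eta^2 .
\]
This proves the claim. By homogeneity, $g(\xi^+)\le g(\xi)-|\xi|\eta^2$ for every $\xi$. The concavity of $x\mapsto x^{2/3}$ now yields a constant $\gamma>0$ with
\begin{equation}\label{lyap}
g(\xi^+)^{2/3}\le g(\xi)^{2/3}-\gamma\,\eta^2 .
\end{equation}

\emph{Step 4: stability.} Let $w_{l+1}=Q(t_l)w_l$ for any sequence $t_l$. Then $w_{l+1}\in\ker a(t_l)$, so~\eqref{lyap} applies to every step after the first. Summing, we find a constant $C$ such that
\[
|w_k|^2+\sum_{l<k}|a(t_l)w_l|^2\le C|w_0|^2 .
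\]
This extends to $w_0\in\C^3$ by taking real and imaginary parts. Let $\|w_0\|^2$ be the supremum of the left side over all sequences and all $k\ge0$. Then $\|\cdot\|$ is a supremum of seminorms, with $|w|\le\|w\|\le\sqrt C|w|$, so it is a norm. By construction,
\[
\|Q(t)w\|^2+|a(t)w|^2\le\|w\|^2 .
\]
In particular the $Q(t)$ are contractions, so by ii) Theorem~\ref{rigid} fails for $n=3$.

For $0<\mu\le1/4$ we have $A=(1-\theta)I+\theta Q$, where $\theta=2\mu\kappa\in[2\mu,1]$. By convexity,
\begin{equation}\label{diss}
\|A(t)w\|^2\le\|w\|^2-2\mu\,|a(t)w|^2 ,
\end{equation}
which proves stability.

\emph{Step 5: convergence.} Take $N$ consecutive inputs of a persistently exciting sequence, in their given order or in reverse order. Let $w_{l+1}=A_lw_l$ and $\Sigma=\sum_{l<N}|a_lw_l|^2$. Since $w_{l+1}-w_l=-2\mu b_l(a_lw_l)$, we have $|w_l-w_0|\le C_1\sqrt\Sigma$ for $l\le N$. Hence
\[
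\sigma|w_0|^2\le\sum_{l<N}|a_lw_0|^2\le C_2\,\Sigma ,
\]
where $C_1$ and $C_2$ do not depend on the position of the block. By~\eqref{diss}, the product over any such block, in either order, has norm at most a fixed number $\vartheta<1$. Finally, by~\eqref{err},
\[
v_{\ell,1}=A_{\ell-1}\cdots A_0\,v_{0,1},\qquad v_{\ell,2}=(A_0\cdots A_{\ell-1})^Hv_{0,2},
\]
so both components tend to zero exponentially.
\end{proof}

\end{document}
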